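# The radius of convergence of the power series approximation for a tandem queue with coupled processors and global breakdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two exponential stations in series share one unit of capacity in the proportions $p:1-p$ and break down together. Dimitriou expanded the stationary distribution of this network in powers of $p$, on an unspecified neighbourhood of $0$. We study the radius $R$ of convergence of that series in total variation. Let $\nu_1,\nu_2$ be the service rates, $\rho<1$ the load, and $p^*=\nu_2/(\nu_1+\nu_2)$. For $\nu_1=\nu_2$ we find $R$ exactly at every stable load; it is less than $1$ whenever $\rho\ge0.084$. For $\nu_1\le\nu_2$ we continue the stationary distribution analytically to an explicit half-plane, which gives $R\ge p^*$, and we determine $R$ up to $o(1-\rho)$ in heavy traffic. For $\nu_1>\nu_2$ we show that $R<p^*$ in heavy traffic. Explicit upper and lower bounds are given for all rates.

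**Keywords:** Tandem queues, Coupled processors, Power series approximation, Radius of convergence, Boundary value problems

## 1 Introduction

When two stations draw on a common capacity, the stationary queue lengths rarely have a simple distribution. An exact description usually involves a conformal mapping that must be computed numerically. The power series approximation (PSA) avoids this by starting from a priority system and expanding in the share $p$ of the low-priority station.

For a tandem queue with global breakdowns, the main theorem of Dimitriou [4, Theorem 1] gives a recursion for the coefficients of this expansion. It does not say for which $p$ the series converges. That is the question we address.

### 1.1 Related work

The boundary value approach to coupled processors is due to Fayolle and Iasnogorodski [7] and was developed in [3]. The reliable tandem model was solved by Resing and Örmeci [13], and its numerical aspects were treated in [11]. Blanc [1] used a boundary value problem to find the relaxation time of two ordinary queues in series.

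The PSA in the sharing parameter was introduced by Walraevens, van Leeuwaarden and Boxma [14]. It was applied to our model in [4] and to a wider class of modulated walks in [5]. Analyticity near $p=0$ is treated in [14,4] by an implicit function theorem, which gives no explicit radius. Larger $p$ is handled in [14,5] by Padé approximants. Local convergence can also be obtained from perturbation theory in weighted norms [9], and our Lemma 2 is of that kind. Expansions in the load, a different problem, are studied in [10]. We know of no earlier determination of the PSA radius for a tandem queue, with or without breakdowns.

### 1.2 Our contribution

*Applications.* The share $p^*=\nu_2/(\nu_1+\nu_2)$ makes two busy stations complete jobs at equal rates. We show that the PSA converges on $[0,p^*)$ at every stable load if and only if $\nu_1\le\nu_2$. For equal rates we also find the exact share beyond which the series for the mean queue lengths diverge.

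*Fundamental contribution.* Theorem 1 gives the radius exactly for equal rates, to first order in heavy traffic for $\nu_1\le\nu_2$, and within explicit bounds in general. The main step is to solve a boundary value problem for complex $p$, where the probabilistic interpretation is lost. For real $p$ our contour is that of [13,4], and the reduction to a Fredholm equation is classical [8]. The new ingredient is an inequality that keeps the contour simple for complex $p$. The heavy-traffic upper bound uses Hartogs' idea of treating a radius of convergence through subharmonic functions.

Sections 2 and 3 set up the equations. Section 4 contains the main theorem, Section 5 the boundary value problem, and Section 6 numerical values. Technical proofs are in the appendices.

## 2 The model and the functional equations

The network fails at rate $\gamma$ and is repaired at rate $\tau$. Jobs arrive at station 1 at rate $\lambda_0$ while it operates and at rate $\lambda_1$ during repairs. Each job visits stations 1 and 2 in turn and needs an exponential amount of work with parameter $\nu_j$ at station $j$. All six parameters are positive.

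No service is given during repairs. Otherwise, two nonempty stations receive the capacities $p$ and $1-p$, and a single nonempty station receives capacity $1$.

Put $b=\gamma\tau/\lambda_1$, $c=1+\tau/\lambda_1$, and
$$A(x)=\lambda_0x+\frac{b}{c-x},\qquad a=A(1),\qquad \Lambda(x)=a-A(x),\qquad \lambda=A'(1).$$
We assume throughout the stability condition of [4],
$$\rho:=\lambda(1/\nu_1+1/\nu_2)<1 .$$
Write $\mu_1=p\nu_1$, $\mu_2=(1-p)\nu_2$, $\mu=\mu_1+\mu_2$, $q=\mu_1\mu_2$, and
$$K_1=\Lambda+\nu_1(1-y/x),\quad K_2=\Lambda+\nu_2(1-1/y),\quad K=pK_1+(1-p)K_2,\quad \Delta=K_2-K_1 .$$

Let $\mathcal W$ be the space of power series in $x,y$ with summable coefficients, with the $\ell^1$ norm $\|\cdot\|$. The projection $\mathsf P$ keeps the monomials $x^ny^k$ with $n,k\ge1$.

Let $\Pi_0,\Pi_1$ be the stationary generating functions of the queue lengths $(Q_1,Q_2)$ in the operating and repair modes, and write $\Pi_0=\frac{\tau}{\tau+\gamma}F_p$. The balance equations say that $\Pi_1=\gamma\Pi_0/(\tau+\lambda_1(1-x))$ and that $F=F_p$ satisfies
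$$K_1S_1+K_2S_2+\Lambda F(0,0)=0,\qquad F(1,1)=1,\tag{1}$$
where
$$S_1=F(x,0)-F(0,0)+p\,\mathsf PF,\qquad S_2=F(0,y)-F(0,0)+(1-p)\,\mathsf PF .$$

For $p\in[0,1]$, any solution of (1) in $\mathcal W$ equals $F_p$. Indeed, the rates are bounded, so the positive and negative parts of a real summable invariant measure are invariant. Every nonzero invariant positive measure charges the empty operating state, which is accessible from everywhere. Hence one of the two parts vanishes, and summable invariant measures are unique up to a factor.

## 3 The case $p=0$ and a reduction of the general case

Let
$$Z(x)=x\,(1+\Lambda(x)/\nu_1)(1+\Lambda(x)/\nu_2).$$
Then $Z(1)=1$ and $Z'(1)=1-\rho>0$. The function $Z$ has zeros in $(1,c)$ and in $(c,\infty)$, and tends to $+\infty$ at $c$ and at $+\infty$. So the equation $Z=1$, which has degree five, has the root $1$ and four simple roots in $(1,\infty)$. Let $x_*$ be the least of these four. The other three lie beyond the first zero of $Z$ in $(1,c)$.

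Substitution in (1) shows that
$$F_0=1-\rho+C(x)\Big(y+\frac{x(\nu_2+\Lambda(x))}{\nu_1}\Big),\qquad C(x)=\frac{(1-\rho)\Lambda(x)}{\nu_2(1-Z(x))}.$$
Thus $C$ has nonnegative coefficients and a simple pole at $x_*$, and is holomorphic off $[x_*,\infty)$. Set $J=C-C(0)$.

**Lemma 1.** Let $p\in[0,1]$, and suppose that $\Phi\in xy\mathcal W$ satisfies
$$\mathsf P(K\Phi)=p\,yJ(x).\tag{2}$$
Then $F_p=F_0+\Delta\Phi$.

*Proof.* Put
$$S_1=xC(\nu_2+\Lambda)/\nu_1+K_2\Phi\in x\mathcal W,\qquad S_2=yC-K_1\Phi\in y\mathcal W .$$
Then $F:=F_0+\Delta\Phi=1-\rho+S_1+S_2$. The terms containing $\Phi$ cancel in $K_1S_1+K_2S_2$, and $\Delta(1,1)=0$, so both equalities in (1) hold. Equation (2) says that $(1-p)\mathsf PS_1=p\,\mathsf PS_2$. Hence $S_1,S_2$ have the form required in (1). ∎

Writing $\Phi=\sum\phi(n,k)x^ny^k$, equation (2) becomes
$$K\Phi=pyJ(x)-f(x)-g(y),\tag{3}$$
with $f=\mu_2\sum_n\phi(n,1)x^n$ and $g=\mu_1\sum_k\phi(1,k)y^{k+1}$. Lemma 1 gives
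$$f(x)=(1-p)\big(F_0(x,0)-F_p(x,0)\big).\tag{4}$$

**Lemma 2.** Let $1\le r<x_*$ and $s\ge1$. On the set of complex $p$ where
$$A(r)+|\mu_1|s/r+|\mu_2|/s<|a+\mu|,\tag{5}$$
equation (2) has a solution, holomorphic in $p$, with $\sum|\phi(n,k)|r^ns^k<\infty$. It is
$$\Phi=\sum_{N\ge0}\frac{\mathsf M^N(pyJ)}{(a+\mu)^{N+1}},\qquad \mathsf MU=\mathsf P\big((A(x)+\mu_1y/x+\mu_2/y)U\big).\tag{6}$$

*Proof.* In the weighted norm, $\mathsf M$ has norm at most the left side of (5). ∎

## 4 The case $0<p<1$: convergence of the Power Series Approximation

For $1<r<x_*$ we have $Z(r)>1$, so we can choose $s$ with
$$1<\nu_2/(\nu_2+\Lambda(r))<s<r(\nu_1+\Lambda(r))/\nu_1 .$$
Then $K_1(r,s),K_2(r,s)>0$, and (5) holds near $[0,1]$. Thus $p\mapsto F_p\in\mathcal W$ is holomorphic there. Define
$$F_p=\sum_{m\ge0}V_m(x,y)p^m,\qquad 1/R=\limsup_m\|V_m\|^{1/m}.\tag{7}$$
The series converges to $F_p$ for $p\in[0,1]$ with $p<R$, and diverges in $\mathcal W$ for $|p|>R$. The series for $\Pi_0$ and $\Pi_1$ have the same radius. In our notation, the recursion of [4, Theorem 1] is
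$$V_{m+1}=\frac{\Delta}{K_2}\Big[(\mathsf PV_m)(x,y)-(\mathsf PV_m)\Big(x,\frac{\nu_2}{\nu_2+\Lambda(x)}\Big)\Big].\tag{8}$$

Put
$$\theta=\frac{\nu_2-\nu_1}{\nu_1+\nu_2},\qquad \sigma=3+\frac{4\gamma\lambda_1^2}{\lambda\tau^2},\qquad p_r=\frac12+\frac{\theta}{2\sqrt{\theta^2+(1-\theta^2)/r}} .$$
Note that $p_r=p^*$ at $r=1$. When $\nu_1\le\nu_2$, let $\hat r$ be the root in $(1,c)$ of
$$p_r\nu_1+(1-p_r)\nu_2=2rA'(r)-\Lambda(r),\tag{9}$$
and put $\hat p=p_{\hat r}\ge p^*$. There is exactly one root, because the left side is nonincreasing from $2\lambda/\rho$ and the right side increases from $2\lambda$ to $\infty$.

**Theorem 1.** Assume $\rho<1$.

(i) For all service rates, $(3-2\sqrt2)\,p^*\le R\le x_*\nu_2/\nu_1$.

(ii) If $\nu_1\le\nu_2$, then $p\mapsto F_p\in\mathcal W$ extends holomorphically to the half-plane $\operatorname{Re}p<\hat p$. In particular $R\ge\hat p\ge p^*$.

(iii) If $\nu_1=\nu_2=\nu$, then
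$$R=\frac12\max_{1\le x<c}\sqrt x\,\Big(1+\frac{\Lambda(x)}{\nu}\Big),\tag{10}$$
and the series (7) is singular at $\frac12\pm i\sqrt{R^2-\frac14}$.

(iv) Fix $\lambda_0,\lambda_1,\gamma,\tau$ and the ratio $\nu_1/\nu_2$, and let $\rho\uparrow1$. Then
$$R\le p^*+\frac{\theta(1-\theta^2)}{2(\sigma+\theta^2)}(1-\rho)+o(1-\rho),$$
with equality if $\nu_1\le\nu_2$.

*Proof.* Part (ii) is proved in Section 5 and part (iv) in Appendix C.

(i) Take $r=1$ and $s=1+\sqrt2$. Since $|a+\mu|\ge a+\nu_2-|p|(\nu_1+\nu_2)$, condition (5) holds when
$$|p|(\nu_1+\nu_2)(1+s)<\nu_2(1-1/s).$$
This is $|p|<(3-2\sqrt2)p^*$.

By (8), $V_m$ is a polynomial in $y$ of degree at most $m+1$. Its coefficient $T_m(x)$ of $y^{m+1}$ satisfies $T_0=C$ and
$$T_{m+1}=\frac{\nu_1}{\nu_2}\cdot\frac{\nu_2}{\nu_2+\Lambda}\cdot\frac{T_m-T_m(0)}{x}.$$
The middle factor is a probability generating function. No mass coming from the term $C_mx^m$ of $C$ is removed in the first $m$ steps. Hence $\|V_m\|\ge(\nu_1/\nu_2)^mC_m$, and $\limsup C_m^{1/m}=1/x_*$ gives the upper bound.

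(iii) Let $R_0$ be the right side of (10). By (9), the maximized function increases up to $\hat r$ and decreases afterwards. So $R_0>\frac12$ and $\hat r<x_*$. With $r=\hat r$ and $s=\sqrt{\hat r}$, condition (5) defines the ellipse
$$\mathcal E=\{p:|p|+|1-p|<2R_0\}.$$
It contains every $p$ with $|p|<R_0$ and $\operatorname{Re}p\ge\frac12$. Part (ii) covers $\operatorname{Re}p<\frac12$. The two continuations agree on their convex overlap, so $R\ge R_0$.

Expand (6) as a sum over paths in $\{n,k\ge1\}$ with steps $(j,0)$, $(-1,1)$ and $(0,-1)$. A path that starts and ends in the row $k=1$ uses the last two steps equally often. Since $\mu=\nu$ does not depend on $p$, we obtain
$$f'(0)=M_0\big(4p(1-p)\big),\qquad f'(1)=M_1\big(4p(1-p)\big),\qquad p\in\mathcal E.\tag{11}$$
Here $M_0,M_1$ are power series with nonnegative coefficients, and those of $M_1$ dominate those of $M_0$.

Taking $\operatorname{Re}p=\frac12$ shows that both series converge on $[1,4R_0^2)$. Appendix B shows that they diverge beyond $4R_0^2$. By Pringsheim's theorem, both are singular at $4R_0^2$.

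The map $p\mapsto4p(1-p)$ sends $p_\pm=\frac12\pm i\sqrt{R_0^2-1/4}$ to $4R_0^2$ and is locally biholomorphic there. So both functions in (11) are singular at $p_\pm$, and by (4) so is $F_p$. Since $|p_\pm|=R_0$, we have $R=R_0$. ∎

Parts (ii) and (iv) give the following dichotomy.

**Corollary 1.** Fix $\lambda_0,\lambda_1,\gamma,\tau$ and $\nu_1/\nu_2$. Then $R\ge p^*$ at every stable load if and only if $\nu_1\le\nu_2$. In that case the infimum of $R$ over stable loads is $p^*$.

### 4.1 Performance metrics

Since $\Delta(1,1)=0$, Lemma 1 gives
$$E(Q_1)=E(Q_1)|_{p=0}-\nu_1\Phi(1,1),\qquad E(Q_2)=\lambda/\nu_2+(\nu_1+\nu_2)\Phi(1,1).$$

**Corollary 2.** If $\nu_1\le\nu_2$, the Taylor series of both means converge for $|p|<\hat p$. If $\nu_1=\nu_2$, their radius is exactly (10), and
$$\frac14<R^2\le\frac{(2+\rho)^3}{108\rho}.$$
In particular, for equal rates $R<1$ whenever $\rho\ge0.084$.

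*Proof.* The lower bounds in (ii) and (iii) are obtained by continuing $\Phi$ itself, so they apply to the means. Differentiating (3) in $x$ at $(1,1)$ gives
$$f'(1)=pJ'(1)-(\mu_1-\lambda)\Phi(1,1).$$
For equal rates, the singularities of $f'(1)$ at $p_\pm$ are therefore singularities of both means. Finally, insert $\Lambda(x)\le\lambda(1-x)$ in (10) and maximize. ∎

## 5 The case of complex $p$: a boundary value problem

Put $L(x)=\mu+\Lambda(x)$ and $\Psi(x)=xL(x)^2$. The kernel is
$$H(x,y)=xyK=xL(x)y-\mu_1y^2-\mu_2x .$$
Suppose $q\ne0$, $x\neq0$ and $H(x,y)=0$. The ratio of $y$ to the other root of $H(x,\cdot)$ is
$$t(x,y)=\frac{\mu_1y^2}{\mu_2x},$$
and $\Psi(x)=q(1+t)^2/t$. So the two roots have equal modulus exactly when $\Psi(x)$ lies on the segment $[0,4q]$. Otherwise we call them $Y_0(x),Y_1(x)$, with $|Y_0|<|Y_1|$.

The zeros of the kernel are controlled by the real function
$$h(x)=\operatorname{Re}\mu+a-\lambda_0(|x|+2\operatorname{Re}x)-b\,\frac{c+|x|}{|c-x|^2}.$$
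For $0\le r<c$ we have $h(r)=\operatorname{Re}L(r)-2rA'(r)$. Let $\mathcal D_r=\{|x|<r\}$.

**Lemma 3.** Let $q\ne0$, $0<r<c$ and $h(r)>0$.

(a) $h(\xi^2)>0$ whenever $|\operatorname{Re}\xi|\le\sqrt r$. In particular $h>0$ on $\overline{\mathcal D}_r$.

(b) $L$ and $\Psi'$ have no zeros in $\{h>0\}$. The map $\Psi$ is univalent on $\overline{\mathcal D}_r$, and $\Psi(\mathcal D_r)$ is starlike about $0$.

(c) Let $y\ne0$, and let $x,x'\in\{h>0\}$ be two zeros of $H(\cdot,y)$, meaning a multiple zero if $x=x'$. Then $|t(x,y)\,t(x',y)|<1$. If both lie in $\overline{\mathcal D}_r$, each factor has modulus less than $1$.

*Proof.* See Appendix A. ∎

For $1<r<x_*$, call $p\ne0$ *$r$-admissible* if the following hold.

- (A1) $h(r)>0$.
- (A2) $|\mu_1|<r|\mu_2|$.
- (A3) There is a continuous $X:[0,1]\to\{h>0\}\setminus[r,\infty)$ with $X(0)=0$ and $\Psi(X(\alpha))=4q\alpha$.

By Lemma 3(b) and the implicit function theorem, admissibility is an open condition. Moreover $X$ is unique and extends holomorphically in $(p,\alpha)$ for $\alpha$ near $[0,1]$. Write $\Gamma=X([0,1])$. The function $J$ is holomorphic near $\Gamma\cup\overline{\mathcal D}_r$.

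**Lemma 4.** Let $\nu_1\le\nu_2$ and $1<r<\hat r$. Then $r<x_*$, and every $p\ne0$ with $\operatorname{Re}p<p_r$ is $r$-admissible.

*Proof.* See Appendix A. ∎

Now let $\Omega$ be a connected open set of $r$-admissible points that meets $(0,1)$. For $p\in\Omega$ and $t$ near the unit circle $\mathbb T$, put
$$x(t)=X\Big(\frac{(1+t)^2}{4t}\Big),\qquad y(t)=\frac{\mu_2(1+t)}{L(x(t))}.$$
Computing their sum and product shows that $y(t)$ and $y(1/t)$ are the roots of $H(x(t),\cdot)$. They satisfy $y(t)=t\,y(1/t)$.

**Lemma 5.** The contour $\mathcal L=y(\mathbb T)$ is a positively oriented, regular analytic Jordan curve. Let $\mathcal L^+$ be its interior and $\mathcal L^-$ its exterior. On $\mathcal U=\mathcal D_r\setminus\Gamma$ the roots $Y_0,Y_1$ are holomorphic, with $Y_0(\mathcal U)\subset\mathcal L^+$ and $Y_1(\mathcal U)\subset\mathcal L^-$.

*Proof.* Suppose $y(t)=y(t')$ with $t,t'\in\mathbb T$. If this value is $0$, then $t=t'=-1$. Otherwise Lemma 3(c) forces $x(t)=x(t')$, and hence $t=t'$.

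At $t=\pm1$ we have $x'(t)=0$, so $y'(t)=\mu_2/L\ne0$. Elsewhere on $\mathbb T$ we have $x'(t)\ne0$, and $H_x\ne0$ by Lemma 3(c). Then $H_xx'+H_yy'=0$ gives $y'\ne0$.

For $p\in\Omega\cap(0,1)$ we have $\arg y(e^{i\omega})=\omega/2$ for $|\omega|<\pi$, so the orientation is positive. By continuity it is positive throughout $\Omega$.

By Lemma 3(b), the points of $\overline{\mathcal D}_r$ with $\Psi(x)\in[0,4q]$ are exactly those on $\Gamma$, and $\mathcal U$ is connected. So $Y_0,Y_1$ are holomorphic on $\mathcal U$.

Suppose $y=Y_i(x)\in\mathcal L$ for some $x\in\mathcal U$. Then $y\neq0$, and $H(x',y)=0$ for some $x'\in\Gamma$ with $|t(x',y)|=1$. The first assertion of Lemma 3(c) gives $|t(x,y)|<1$, that is, $|x'|<|x|$. The second then gives $|t(x',y)|<1$, a contradiction.

Thus neither image meets $\mathcal L$. Taking $t$ near $-1$ shows on which side each lies. ∎

### 5.1 A boundary value problem for $g$

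**Proposition 1.** Equation (2) has a solution $\Phi$ that is divisible by $xy$ and jointly holomorphic for
$$p\in\Omega,\qquad |x|<r,\qquad |y|<s_p:=\sqrt{r|\mu_2/\mu_1|}.$$
Since $r,s_p>1$, the map $p\mapsto\Phi\in\mathcal W$ is holomorphic on $\Omega$.

*Proof.* We construct $f,g$ so that the right side of (3) vanishes wherever $H$ does.

*Step 1: the boundary condition.* We seek $g$, holomorphic near $\overline{\mathcal L^+}$, with
$$g(y(t))-g(y(1/t))=\chi(t):=p\big(y(t)-y(1/t)\big)J(x(t)).\tag{12}$$
For $\varphi=\sum_{n\ge1}\varphi_nt^n$ with square summable coefficients, define
$$\mathsf N\varphi(t)=\frac1{2\pi i}\oint_{\mathbb T}\Big(\frac{y'(u)}{y(u)-y(t)}-\frac1{u-t}\Big)\varphi(u)\,du .$$
By Lemma 5, the kernel of $\mathsf N$ is holomorphic in $(p,t,u)$ near $\Omega\times\mathbb T^2$. Let $[\cdot]_+$ keep the positive powers of $t$, and consider
$$\varphi+\big[\mathsf N\varphi(t)-\mathsf N\varphi(1/t)\big]_+=[\chi]_+ .\tag{13}$$
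The operator on the left is the identity plus a compact operator, and is holomorphic in $p$. Every solution $\varphi$ is holomorphic beyond $\mathbb T$.

Let $g$ and $g^-$ be the restrictions to $\mathcal L^+$ and $\mathcal L^-$ of
$$\eta\mapsto\frac1{2\pi i}\oint_{\mathbb T}\frac{\varphi(u)y'(u)}{y(u)-\eta}\,du .$$
Near $\mathbb T$ we have $g\circ y=\varphi+\mathsf N\varphi$ and $g^-\circ y=\mathsf N\varphi$ on the respective sides. So both functions extend across $\mathcal L$. Both sides of (12) change sign under $t\mapsto1/t$, and hence (13) is equivalent to (12).

*Step 2: solvability.* Let $\varphi$ solve (13) with $\chi=0$. Then $g\circ y$ is invariant under $t\mapsto1/t$. Its modulus is at most $\max_{\mathcal L}|g|$ just inside $\mathbb T$, and hence also just outside. By the maximum principle, $g$ is a constant $g_0$.

It follows that $\varphi=g_0-g^-\circ y$ near $\mathbb T$. Apply the maximum principle in the unit disc and in $\mathcal L^-\cup\{\infty\}$. It gives $|\varphi|\le\max_{\mathbb T}|\varphi|$ on both sides of $\mathbb T$. So $\varphi$ is constant, and $\varphi(0)=0$ gives $\varphi=0$.

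By the Fredholm alternative, (13) has a unique solution, and this solution is holomorphic in $p$.

*Step 3: construction of $f$.* By Lemma 5 we may define
$$f(x)=pY_0(x)J(x)-g(Y_0(x)),\qquad x\in\mathcal U.\tag{14}$$
By (12), the function $py(t)J(x(t))-g(y(t))$ is invariant under $t\mapsto1/t$. It is therefore a holomorphic function of $(1+t)^2/(4t)$, and thus of $x$ near $\Gamma$. This extends $f$ holomorphically to $\mathcal D_r$.

*Step 4: extension of $g$.* Let $\mathcal V=\mathcal L^-\cap\{|y|<s_p\}$ and $y\in\mathcal V$. For $|x|=r$, one root of $H(x,\cdot)$ lies in $\overline{\mathcal L^+}$ and the other has modulus at least $s_p$. So $H(\cdot,y)$ has no zero on $|x|=r$, and its number of zeros in $\mathcal D_r$ is locally constant on $\mathcal V$.

Each such zero satisfies $y=Y_1(x)$, so $|t(x,y)|>1$. By Lemma 3(c) there is at most one, counted with multiplicity. Every component of $\mathcal V$ contains points $y(t)$ with $|t|$ slightly above $1$, and for these $x(t)\in\mathcal D_r$ is a zero. Hence there is always exactly one zero $X_0(y)$, and it is holomorphic on $\mathcal V$.

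Put $g(y)=pyJ(X_0(y))-f(X_0(y))$ on $\mathcal V$. By Step 3 this agrees with the earlier definition near $\mathcal L$.

*Step 5: division.* The function $B=pyJ-f-g$ is holomorphic in the stated bidisc and vanishes on $\{H=0\}$. The formulas above are locally holomorphic in $p$ as well.

On $\{H=0\}$, the derivative $H_y$ vanishes only at the origin and where $t=1$. At the origin $H_x=-\mu_2\neq0$, and where $t=1$ we have $H_x\ne0$ by Lemma 3(c). So $B/H$ is jointly holomorphic. Then $\Phi=xyB/H$ satisfies $K\Phi=B$, which implies (2). ∎

*Proof of Theorem 1(ii).* By Lemma 4, Proposition 1 applies to $\Omega=\{\operatorname{Re}p<p_r\}\setminus\{0\}$ for each $r\in(1,\hat r)$. By Lemma 1, $F_0+\Delta\Phi=F_p$ for $0<p<p_r$. Near $0$, the function $\Phi$ therefore agrees with the solution from Lemma 2, so the singularity at $0$ is removable. Let $r\uparrow\hat r$. ∎

## 6 Numerical results

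Take $\lambda_0=1$, $\lambda_1=0.5$, $\tau=4$ and $\gamma=2$, as in [4]. For the rates $\nu_1=4$, $\nu_2=5$ used there, (9) gives $\hat r\approx1.487$ and $\hat p\approx0.5675$. The PSA thus converges at least for $p\le0.56$. For equal rates, (10) gives the following values.

| $\nu$ | $\rho$ | $R$ |
|---|---|---|
| 10 | 0.250 | 0.638 |
| 4 | 0.625 | 0.517 |
| 3 | 0.833 | 0.503 |

Even at load $0.25$, the series for the mean queue lengths diverge on more than a third of $[0,1]$.

## 7 Conclusion

We found the radius of convergence of the PSA exactly for equal service rates, and to first order in heavy traffic for $\nu_1\le\nu_2$. The latter condition is also necessary and sufficient for convergence on $[0,p^*)$ at all stable loads. For unequal rates at a fixed load we have proved only bounds, and the exact radius remains open.

## A Analysis of the kernel

**Proof of Lemma 3.** (a) For $\xi=u+iv$,
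$$h(\xi^2)=\operatorname{Re}\mu+a-\lambda_0(3u^2-v^2)-\frac b2\big(|\xi-\sqrt c|^{-2}+|\xi+\sqrt c|^{-2}\big).$$
This increases with $|v|$. For $v=0$ it decreases with $|u|<\sqrt c$. So it is at least $h(r)$ on the strip.

(b) The divided differences of $xL(x)$ and of $A(x)$ at $x,x'$ are
$$D_1=\mu+a-\lambda_0(x+x')-\frac{bc}{(c-x)(c-x')},\qquad D_2=\lambda_0+\frac b{(c-x)(c-x')}.$$
The triangle inequality and the arithmetic–geometric mean inequality give
$$\operatorname{Re}D_1-\sqrt{|xx'|}\,|D_2|\ge\tfrac12\big(h(x)+h(x')\big).\tag{15}$$
For $|x|,|x'|\le r$, termwise bounds give
$$\operatorname{Re}D_1-r|D_2|\ge h(r).\tag{16}$$

Taking $x'=x$ in (15) shows that $|L-xA'|>|xA'|$ on $\{h>0\}$. There $L\ne0$, $\Psi'=L(L-2xA')\ne0$, and
$$\operatorname{Re}\frac{x\Psi'}{\Psi}=\frac{|L-xA'|^2-|xA'|^2}{|L|^2}>0 .$$
A holomorphic function on a disc centred at $0$, with a simple zero at $0$ and $\operatorname{Re}(x\Psi'/\Psi)>0$, is univalent and starlike [6, Chapter 2]. Apply this to $\mathcal D_r$ and to a slightly larger disc.

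(c) Both zeros satisfy $xL(x)-(\mu_2/y)x=\mu_1y$. Taking the divided difference gives $\mu_2/y=D_1$. Since $D_1=L(x)-x'D_2$, we then get $\mu_1y=xx'D_2$. Hence
$$t(x,y)=x'D_2/D_1,\qquad t(x',y)=xD_2/D_1 .$$
Now use (15) and (16). ∎

**Proof of Lemma 4.** Since $\nu_1\le\nu_2$, the number $\operatorname{Re}\mu$ is nonincreasing in $\operatorname{Re}p$. So (A1) holds for $\operatorname{Re}p\le p_r$, by (9) and $r<\hat r$.

Put $\psi(\xi)=\xi L(\xi^2)$ and $k=\sqrt{p_r/(1-p_r)}\ge1$. The definition of $p_r$ gives
$$\sqrt{\nu_1\nu_2}\,(k-1/k)=\sqrt r\,(\nu_2-\nu_1),\tag{17}$$
and hence $k<\sqrt{r\nu_2/\nu_1}$. Using principal square roots, set
$$w_1=\sqrt{p/k},\qquad w_2=\sqrt{k(1-p)},\qquad \kappa=2\sqrt{\nu_1\nu_2}\,w_1w_2 ,$$
so that $\kappa^2=4q$.

*The inequality $r<x_*$.* For real $p\in(0,p_r]$ we have $\psi'(\xi)=h(\xi^2)>0$ on $[0,\sqrt r]$. Therefore
$$\kappa\le\mu=\psi(1)<\psi(\sqrt r).\tag{18}$$
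The function $p\mapsto\psi(\sqrt r)-\kappa$ is convex on $[0,1]$ and, by (17), stationary at $p_r$. So it is positive on $[0,1]$. It is a quadratic form in $(\sqrt p,\sqrt{1-p})$ with negative cross term, so its determinant is positive. This says $Z(r)>1$. As this holds for every $r\in(1,\hat r)$, we get $\hat r\le x_*$.

*Condition (A2).* For $\operatorname{Re}p<p_r$ we have $\operatorname{Re}(w_2^2\pm w_1^2)>0$ and $|\operatorname{Im}w_1^2|\le|\operatorname{Im}w_2^2|$. Thus $|w_1|<|w_2|$, and $|\mu_1/\mu_2|<k^2\nu_1/\nu_2<r$. The identity $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}w^2$ also gives $\operatorname{Re}w_1<\operatorname{Re}w_2$.

*Condition (A3).* For $0<p<p_r$ it follows from (18). By conjugation, it remains to treat $p<0$ and $\operatorname{Im}p>0$. Put $e=-\operatorname{Im}\mu\ge0$. Direct computation gives
$$\operatorname{Im}\psi(\xi)=h(\xi^2)\operatorname{Im}\xi-e\operatorname{Re}\xi .\tag{19}$$

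Follow the solution of $\psi(\xi(\ell))=\kappa\ell$ with $\xi(0)=0$, as long as $\xi^2\in\{h>0\}\setminus[r,\infty)$. There $\psi'\ne0$. The solution cannot approach $\pm\sqrt c$ or $\infty$, which are poles of $\psi$. If it first leaves this set at some $\ell\in(0,1]$, then Lemma 3(a) and (19) give
$$|\operatorname{Re}\xi|\ge\sqrt r,\qquad \ell\operatorname{Im}\kappa=-e\operatorname{Re}\xi .\tag{20}$$
For $p<0$ this is impossible, because $e=0$ and $\operatorname{Im}\kappa\ne0$.

Let $\operatorname{Im}p>0$. The numbers $\mu_1,\mu_2$ span a sector of opening less than $\pi$, which contains the positive axis and is bisected by $\kappa$. Hence $\operatorname{Re}\big(\kappa/(\mu+d)\big)>0$ for all $d\ge0$.

Now $\xi=\kappa\ell/(\mu+\Lambda(\xi^2))$, and $\Lambda>0$ on $(-\infty,0]$. So $\xi(\ell)$ starts into the right half-plane and never returns to the imaginary axis. Thus (20) implies $\operatorname{Im}\kappa\le-e\sqrt r$.

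On the other hand, $w_2-w_1$ lies in the open fourth quadrant. By (17),
$$0>\sqrt{\nu_1\nu_2}\,\operatorname{Im}\big((w_2-w_1)^2\big)=-e\sqrt r-\operatorname{Im}\kappa ,$$
a contradiction. So $X(\alpha)=\xi(\sqrt\alpha)^2$ satisfies (A3). ∎

## B On the divergence of $M_0$

Let $\nu_1=\nu_2=\nu$ and $z>4R_0^2$. Up to a positive factor, $M_0(z)$ is a sum over paths in $\{n,k\ge1\}$ ending at $(1,1)$, with initial weights given by $yJ$. The step $(j,0)$, $j\ge0$, has weight $A_j/(a+\nu)$, where $A=\sum A_jx^j$. Each of the service steps $(-1,1)$ and $(0,-1)$ has weight $\nu\sqrt z/(2(a+\nu))$.

First replace $z$ by $4R_0^2$, and multiply the weight of each step $(i,j)$ by $\hat r^{\,i+j/2}$. This multiplication does not affect closed paths. Since
$$2\nu R_0/\sqrt{\hat r}=L(\hat r)=2\hat rA'(\hat r),$$
the new weights form a probability distribution with mean zero and finite variance.

Such a planar random walk is recurrent [2]. So its return probability at time $N$ is at least $2N^{-2}$ for infinitely many $N$. For some $\varepsilon>0$, it makes at least $\varepsilon N$ service steps, except with exponentially small probability.

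At the given $z$, the closed paths of such a length $N$, if $N$ is large, therefore have total weight at least
$$N^{-2}\big(z/(4R_0^2)\big)^{\varepsilon N/2}.$$
Fix $N$ for which this exceeds $1$. Started at $(N+1,N+1)$, these paths stay in the quadrant. Inside the quadrant, that point can be reached from the support of $yJ$ and leads to $(1,1)$. Inserting arbitrarily many of the closed paths gives $M_0(z)=\infty$. ∎

## C On the radius of convergence close to $\rho=1$

We prove Theorem 1(iv). Put $\delta=1-\rho$, so that $\nu_1=\lambda/(\rho p^*)$ and $\nu_2=\lambda/(\rho(1-p^*))$. Use the variables
$$p=p^*+\delta p^*(1-p^*)z,\qquad x=e^{\delta\zeta}.$$
We have $\mu=(\lambda/\rho)(2-\delta\theta z)$ and $\Lambda(e^u)=-\lambda u-\lambda(\sigma-1)u^2/4+O(u^3)$. Hence, locally uniformly in complex $z,\zeta$,
$$\begin{aligned}
\log(\mu_1/\mu_2)&=\delta z+O(\delta^2),\\
L(x)-2xA'(x)&=\lambda\delta(2-\theta z-\sigma\zeta)+O(\delta^2),\\
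\log\big(\Psi(x)/(4q)\big)&=\tfrac14\delta^2\big(z^2+2(2-\theta z)\zeta-\sigma\zeta^2\big)+O(\delta^3),\\
\log Z(x)&=\tfrac14\delta^2\big(4\zeta-(\sigma+\theta^2)\zeta^2\big)+O(\delta^3).
\end{aligned}\tag{21}$$
Set
$$\zeta_0=\frac2{\sigma+\theta^2},\qquad z_0=\theta\zeta_0,\qquad m(z)=\frac{2-\theta z}{\sigma},\qquad \beta=\frac{\sqrt{\sigma+\theta^2}}{\sigma}.$$
Then $m(z_0)=\zeta_0$. By Hurwitz's theorem, $\log x_*=2\delta\zeta_0+o(\delta)$, and the equation $\Psi=4q$ has roots $x_\pm=\exp(\delta\zeta_\pm+o(\delta))$, where
$$\zeta_\pm(z)=m(z)\pm\beta\sqrt{(z-z_0)^2+\sigma\zeta_0^2}.$$
The expression in Theorem 1(iv) is $p^*+\delta p^*(1-p^*)z_0+o(\delta)$.

**Lower bound for $\nu_1\le\nu_2$.** For $r=e^{\delta\zeta}$, the point $p_r$ corresponds to $z=\theta\zeta+O(\delta)$. By (9) and (21), $\log\hat r=\delta\zeta_0+o(\delta)$. So $\hat p$ corresponds to $z_0+o(1)$, and part (ii) applies.

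**Upper bound.** Suppose that $R\ge p^*+\delta p^*(1-p^*)z''$ along a sequence $\delta\to0$, for some $z''>z_0$. Choose $z'\in(z_0,z'')$ so close to $z_0$ that
$$\max(0,z')<m(z')<2\zeta_0 .$$
Every compact subset of $\mathcal H=\{\operatorname{Re}z\le z'\}$ eventually corresponds to a subset of $\{|p|<R\}$.

In that disc define $f$ by (4) and (7), and let $c_n(p)$ be the coefficient of $x^n$ in $(x-x_*)f(x)$. Along our sequence, put
$$v(z)=\limsup_{\delta\to0}\ \limsup_{n\to\infty}\frac{\log|c_n(p)|}{n\delta},\qquad z\in\mathcal H.$$
For fixed $\delta$, the $c_n$ are holomorphic and locally uniformly bounded. Hence the inner upper limit is nonpositive, and $v\le0$.

Each $\log|c_n|$ is subharmonic, so it is bounded by its boundary integral against harmonic measure (see [12]). Two applications of Fatou's lemma give
$$v(z)\le\int_{\partial O}v\,d\omega_z\tag{22}$$
for every open half-disc or quarter-disc $O\subset\mathcal H$ and $z\in O$. Here $\omega_z$ is the harmonic measure of $O$ at $z$.

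*Step 1: $v(z)\le-m(z')$ when $\operatorname{Re}z=z'$.* On the vertical segment from $z'$ to $z$, the radicand in $\zeta_\pm$ avoids $(-\infty,0]$. So $\operatorname{Re}\zeta_-<m(z')$ there. Take $\zeta'<m(z')$ sufficiently close to $m(z')$, and put $r=e^{\delta\zeta'}$.

For small $\delta$, (21) gives $1<r<x_*$, (A1), (A2) and $|x_-|<r$ along the whole segment. Since $\Psi(\mathcal D_r)$ is starlike and contains $4q=\Psi(x_-)$, condition (A3) holds too.

Apply Proposition 1 to a neighbourhood of the segment. By Lemma 1 and the identity theorem, the resulting $F_0+\Delta\Phi$ is the sum of (7). So $f$ is holomorphic in $\mathcal D_r$, and $v(z)\le-\zeta'$. Let $\zeta'\uparrow m(z')$.

*Step 2: $v(z)=-\zeta_+(z)$ for all sufficiently negative real $z$.* As $z\to-\infty$,
$$\zeta_+(z)/|z|\to\big(\sqrt{\sigma+\theta^2}-\theta\big)^{-1}\in(0,1),$$
because $\sigma>1+2\theta$. So for a sufficiently negative $z$ and small $\delta$, the roots $x_\pm$ are real and simple, and
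$$x_-<1<x_*<x_+<\mu_2/\mu_1 .$$
The other poles of $J$ stay away from $1$, since $\Lambda\le-\lambda$ at the first zero of $Z$ in $(1,c)$.

Lemma 2 applies with $r=1$ and any $s\in(1,\mu_2/\mu_1)$. Thus $\Phi$ and $g$ have nonnegative coefficients and converge for $|x|\le1$, $|y|<\mu_2/\mu_1$.

On the annulus $x_-<|x|<x_+$ we have $|\Psi(x)|\ge\Psi(|x|)>4q$. So $Y_0$ is holomorphic there, and
$$|Y_0|\le\sqrt{x_+\mu_2/\mu_1}<\mu_2/\mu_1 .$$
By (3), formula (14) holds on $|x|=1$. It therefore continues $(x-x_*)f$ holomorphically to $|x|<x_+$.

At $x_+$ the function $Y_0$ has a square-root branch point. Also $J(x_+)<0$, because $Z(x_+)<1$ and $\Lambda(x_+)<0$. Hence $pJ(x_+)-g'(Y_0(x_+))<0$, and the square-root term does not cancel in (14). So the radius of convergence of $(x-x_*)f$ is exactly $x_+$, as claimed.

*Step 3: a Phragmén–Lindelöf argument.* The function
$$w(z)=v(z)+\operatorname{Re}\big(m(z)+\beta(z_0-z)\big)$$
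satisfies (22) and is at most a constant times $1+|z|$. By Step 1, $w\le-\beta(z'-z_0)$ on $\partial\mathcal H$. By Step 2, $w(z)\to0$ as $z\to-\infty$ along the real axis. Thus $w$ is bounded above on $(-\infty,z']$.

Apply (22) to the two quarter-discs with centre $z'$ and radius $N\to\infty$. Their circular arcs have harmonic measure $O(N^{-2})$, so $w$ is bounded above on $\mathcal H$. Next apply (22) to half-discs, whose arcs have harmonic measure tending to $0$. This gives $w\le-\beta(z'-z_0)<0$ throughout $\mathcal H$, which contradicts $w(z)\to0$. ∎
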